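# On summability of Weak Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is the recovery of an element from a divergent greedy expansion. Let $H$ be a real Hilbert space and let $\mathcal D$ be a dictionary, that is, a set of unit vectors with dense span. Put $\|h\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle h,g\rangle|$ and let $A_1(\mathcal D)$ be the closed convex hull of $\pm\mathcal D$. Fix a sequence $\tau=\{t_k\}_{k\ge1}\subset[0,1]$ and write $T(n):=\sum_{k\le n}t_k^2$.

**Weak Greedy Algorithm (WGA).** Start from $f_0:=f$, $G_0:=0$. At step $k\ge1$:

1). choose $\varphi_k\in\mathcal D$ with $|\langle f_{k-1},\varphi_k\rangle|\ge t_k\|f_{k-1}\|_{\mathcal D}$;

2). put $f_k:=f_{k-1}-\langle f_{k-1},\varphi_k\rangle\varphi_k$ and $G_k:=f-f_k$.

An admissible sequence of choices is called a realization. Livshitz and Temlyakov [LT] found the conditions for convergence of the WGA in two classes of sequences. One consists of the monotone sequences. The other consists of sequences $\tau(\mathcal N,t)$ that equal $t$ on a regular set $\mathcal N\subset\mathbb N$ and vanish elsewhere. Temlyakov [T2] gave a criterion for all $\tau$, and Novikov [N] put it in the following form. The sufficiency is already in the journal version of [LT].

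**Theorem A.** *We have $G_k\to f$ for all $H$, $\mathcal D$, $f$ and all realizations if and only if*
$$\sum_{s=0}^\infty\Big(2^{-s}\sum_{2^s\le k<2^{s+1}}t_k^2\Big)^{1/2}=\infty.\tag{1.1}$$

In the counterexample of [LT] the residuals keep their size but spread over more and more coordinates, so that distant residuals are almost orthogonal. This suggests the question that Fejér answered for Fourier series. *Can a divergent greedy expansion be summed, by which methods, and how fast?*

By a *method* we mean a matrix $W=(w_{nk})_{n\ge1,k\ge0}$ with nonnegative entries, whose rows sum to $1$ and whose columns tend to $0$. We say that $W$ *sums* WGA$(\tau)$ if $\sum_kw_{nk}G_k\to f$ for all $H$, $\mathcal D$, $f$ and all realizations.

The closest earlier result known to us is the following. If $\sum t_k^2=\infty$, then a subsequence of $\{f_k\}$ tends weakly to zero (see [T1], and [BK] for an extension to convex sets). By Mazur's theorem some convex combinations of the $G_k$ then tend to $f$. These combinations depend on $\mathcal D$, $f$ and the realization, and the argument gives no rate. We show that the weights can be fixed in advance.

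Let $J(m)$ be the largest $J\geq1$ for which there are integers $1\le n_0<\dots<n_J\le m$ with
$$n_j\ge2n_{j-1},\qquad \mu_j:=T(n_j)-T(n_{j-1})\ge\frac{n_{j-1}}{J^2},\qquad j=1,\dots,J.\tag{1.2}$$
Fix such integers for $J=J(m)$ and define
$$\sigma_m:=\frac1J\sum_{j=1}^J\frac1{\mu_j}\sum_{n_{j-1}<k\le n_j}t_k^2\,G_{k-1}.$$
If no such $J$ exists, put $J(m):=0$ and $\sigma_m:=0$. Section 2 contains the proof of the following theorem.

**Theorem 1.** *A method that sums WGA$(\tau)$ exists if and only if $\sum t_k^2=\infty$, and in this case the means $\sigma_m$ are such a method. For every $\tau$, every $\mathcal D$, every $f\in A_1(\mathcal D)$ and every realization,*
$$\|f-\sigma_m\|\le C(1+J(m))^{-1/2}$$
*with an absolute constant $C$.*

In Section 3 we prove that this order is sharp for every $\tau$ that violates (1.1). It cannot be improved even by the best approximation from the span of all the selected elements.

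**Theorem 2.** *Suppose that (1.1) fails. There is $c(\tau)>0$ such that for each $m$ one can find $H$, $\mathcal D$, $f\in A_1(\mathcal D)$ and a realization with*
$$\operatorname{dist}\big(f,\operatorname{span}\{\varphi_1,\dots,\varphi_m\}\big)\ge c(\tau)(1+J(m))^{-1/2}.$$

In the table below $\log^*m$ is the number of times the logarithm must be applied to bring $m$ below $1$.

| $t_k$ | exact order of the worst-case error on $A_1(\mathcal D)$ |
|---|---|
| $(\log(k+2))^{-\beta}$, $\beta>1$ | $(\log\log m/\log m)^{1/2}$ |
| $k^{-\alpha}$, $0<\alpha<1/2$ | $(\log\log m)^{-1/2}$ |
| $k^{-1/2}$ | $(\log^*m)^{-1/2}$ |

For comparison, the Weak Orthogonal Greedy Algorithm projects after every step and has error at most $(1+T(m))^{-1/2}$ on $A_1(\mathcal D)$ [T1]. In these three cases a single projection at the end is therefore far less effective. In the worst case it is no better than a fixed average.

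In Section 4 we describe all methods that sum a given WGA$(\tau)$. A sequence $\{S_k\}_{k\ge0}$, $S_k\ge1$, is called a *profile* for $\tau$ if
$$\mathcal E(S):=\sum_{k=1}^\infty\Big((S_k-S_{k-1})^2+\frac{t_k^2}{S_k^2}\Big)<\infty .$$
A profile need not be monotone. For $E\subset\{0,1,\dots\}$ write $w_n(E):=\sum_{k\in E}w_{nk}$.

**Theorem 3.** *Let $\tau$ be arbitrary. A method $W$ sums WGA$(\tau)$ if and only if for every profile $S$*
$$\lim_{n\to\infty}\ \sup_{R>0}\ w_n\{k:\ R\le S_k\le2R\}=0.\tag{1.3}$$

For the identity matrix this says that the WGA always converges exactly when there is no profile, which is a form of the criterion from [T2]. In Section 5 we apply Theorem 3 to the classical methods.

**Theorem 4.** (i) *The Cesàro method of any order $\alpha>0$, and likewise the Abel method, sums WGA$(\tau)$ if and only if (1.1) holds.*

(ii) *Assume that $T$ differs from a concave function by a bounded quantity. Then the logarithmic means $(\sum_{k=1}^n1/k)^{-1}\sum_{k=1}^nG_k/k$ sum WGA$(\tau)$ if and only if either (1.1) holds or $\log T(n)/\log n\to1$.*

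The assumption in (ii) is satisfied in both classes of [LT], namely for nonincreasing $\tau$ and for $\tau(\mathcal N,t)$ with nondecreasing gaps in $\mathcal N$. For instance, logarithmic means sum the WGA with $t_k=(\log(k+2))^{-\beta}$ for every $\beta>0$, whereas convergence requires $\beta\le1$.

## 2. Proof of Theorem 1

If $\sum t_k^2<\infty$, we use the standard example. Let $\mathcal D=\{e_k\}_{k\ge0}$ be an orthonormal basis, $f=e_0+\sum_{k\ge1}t_ke_k$ and $\varphi_k=e_k$. This is a realization, and every $G_k$ is orthogonal to $e_0$. So no method sums it.

Now take any $\tau$ and any realization, and put $a_k:=|\langle f_{k-1},\varphi_k\rangle|$. Then
$$\sum_ka_k^2\le\|f\|^2,\qquad t_k\|f_{k-1}\|_{\mathcal D}\le a_k.\tag{2.1}$$
Let $u\in B\,A_1(\mathcal D)$ and $b_k:=B+a_1+\dots+a_k$. Since $f_k=(f-u)+(u-G_k)$, for every $h\in H$ we have
$$|\langle h,f_k\rangle|\le\|h\|\,\|f-u\|+\|h\|_{\mathcal D}\,b_k.\tag{2.2}$$
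Estimates of this kind go back to Jones [J] and underlie the convergence proofs in [T1] and [LT].

Let $J=J(m)\ge1$. Denote $I_0:=[1,n_0]$, $I_j:=(n_{j-1},n_j]$ and
$$\epsilon_j^2:=\sum_{k\in I_j}a_k^2,\qquad F_j:=\frac1{\mu_j}\sum_{k\in I_j}t_k^2f_{k-1}\quad(j\ge1).$$
Then $f-\sigma_m=J^{-1}\sum_{j=1}^JF_j$ and $\|F_j\|\le\|f\|$. By (2.1) and (1.2),
$$\|F_j\|_{\mathcal D}\le\frac1{\mu_j}\sum_{k\in I_j}t_ka_k\le\epsilon_j\mu_j^{-1/2}\le J\epsilon_jn_{j-1}^{-1/2}.$$
The vector $F_i$ is a convex combination of residuals $f_k$ with $k<n_i$, and $b_{n_i}\le B+\sum_{l=0}^in_l^{1/2}\epsilon_l$. For $i<j$, inequality (2.2) with $h=F_j$ therefore gives
$$|\langle F_i,F_j\rangle|\le\|f\|\,\|f-u\|+J\epsilon_j\Big(2^{(1-j)/2}B+\sum_{l=0}^i2^{(l+1-j)/2}\epsilon_l\Big).$$
The sum of the last term over all pairs $i<j$ is at most
$$JB\sum_jj\,2^{(1-j)/2}\epsilon_j+J\sum_{l<j}(j-l)2^{(l+1-j)/2}\epsilon_l\epsilon_j\le CJ\|f\|\,(B+\|f\|).$$
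Here we used $\sum\epsilon_j^2\le\|f\|^2$ and Young's convolution inequality. Adding the diagonal terms, we obtain
$$\|f-\sigma_m\|^2\le\|f\|\,\|f-u\|+\frac{C\|f\|(B+\|f\|)}{J(m)}.\tag{2.3}$$

For $f\in A_1(\mathcal D)$ take $u=f$ and $B=1$. This proves the stated estimate, which is trivial when $J(m)=0$.

If $\sum t_k^2=\infty$, then (1.2) can be satisfied for every $J$, so $J(m)\to\infty$. Each weight in $\sigma_m$ is at most $1/J(m)$, so these means form a method. Finally, $\|f-u\|$ can be made arbitrarily small by taking $B$ large, and (2.3) gives $\sigma_m\to f$. Theorem 1 is proved.

**Remark 2.1.** For the three sequences in the table, $J(m)$ has the order $\log m/\log\log m$, $\log\log m$ and $\log^*m$ respectively. For the lower bounds, choose $n_j$ as small as possible subject to $n_j\ge2n_{j-1}$ and $\mu_j\ge n_{j-1}$. For the upper bounds, note that $n_{j-1}\ge2^{J/2-1}$ when $j>J/2$. For these $j$ and large $J$, the inequality $T(n_j)\ge n_{j-1}/J^2$ gives, respectively,
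$$n_j\ge cJ^{2\beta-2}n_{j-1},\qquad\log n_j\ge(1+c)\log n_{j-1},\qquad\log n_j\ge c\,n_{j-1}^{1/2}.$$

## 3. Proof of Theorem 2

In [LT], a step with large $t_k$ is spent on discarding one coordinate of the residual. The next lemma develops this device. It discards a thin slice of the whole residual, so that what remains keeps its shape. We use it here and in Section 4.

Let $v_0,v_1,\dots$ be a finite or infinite sequence of unit vectors in a Hilbert space $H_0$ with $\langle v_{k-1},v_k\rangle>0$. We call $k$ a *move* if $v_k\ne v_{k-1}$, and then write
$$v_{k-1}-\langle v_{k-1},v_k\rangle v_k=\delta_kg_k,\qquad\delta_k>0,\quad\|g_k\|=1.$$
For all other $k$ we put $\delta_k:=0$.

**Lemma 3.1.** *Let $\mathcal D_0\subset H_0$ be a set of unit vectors such that $v_0\in B\,A_1(\mathcal D_0)$ and $g_k\in\pm\mathcal D_0$ for all moves. Assume that positive numbers $\lambda_k$ satisfy*

(a) $\|v_{k-1}\|_{\mathcal D_0}\le\lambda_k$;

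(b) $\delta_k\ge2t_k\lambda_k$ *for all moves;*

(c) $t_l\lambda_l|\langle v_{k-1},v_{l-1}\rangle|\le\lambda_k$ *for $k<l$;*

(d) $\sum t_k^2\lambda_k^2\le1/2$ *and* $\sum\delta_k^2\le1/2$.

*Then there are a dictionary $\mathcal D$ in a subspace of $L_2([0,1];H_0)\oplus\mathbb R$ and a realization for $f=\chi_{[0,1]}v_0\in B\,A_1(\mathcal D)$ such that*
$$f_k=\rho_k\chi_{[0,\theta_k]}v_k,\qquad\rho_k>0,\quad\rho_k^2,\theta_k\in[1/2,1].$$
*If $\zeta\in H_0$ is orthogonal to all $g_k$, then $\chi_{[0,1/2]}\zeta$ is orthogonal to all $\varphi_k$.*

*Proof.* Put $\theta_0:=1$ and $\rho_k^2:=\prod_{j\le k}(1-\delta_j^2)$. For a move define
$$\theta_k:=\theta_{k-1},\qquad\varphi_k:=\theta_k^{-1/2}\chi_{[0,\theta_k]}g_k.$$
For any other step define
$$\theta_k:=\theta_{k-1}-t_k^2\lambda_k^2,\qquad\varphi_k:=(t_k\lambda_k)^{-1}\chi_{(\theta_k,\theta_{k-1}]}v_{k-1}.$$
If $t_k=0$ at such a step, we take instead for $\varphi_k$ the unit vector of the summand $\mathbb R$. Let $\mathcal D$ consist of all $\varphi_k$ and all $\chi_{[0,1]}g$, $g\in\mathcal D_0$, and let $H$ be its closed span.

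By induction, the successive projections produce the stated $f_k$. The bounds on $\rho_k$ and $\theta_k$ follow from (d), and the last assertion of the lemma is clear.

It remains to check the greedy condition. By (b) and the definitions,
$$|\langle f_{k-1},\varphi_k\rangle|\ge\rho_{k-1}t_k\lambda_k.$$
On the other hand $\|f_{k-1}\|_{\mathcal D}\le\rho_{k-1}\lambda_k$. Indeed, for the elements built from $\mathcal D_0$ this follows from (a). The slices with index $l<k$ are orthogonal to $f_{k-1}$. A slice with index $l\ge k$ has inner product of modulus $\rho_{k-1}t_l\lambda_l|\langle v_{k-1},v_{l-1}\rangle|$ with $f_{k-1}$, and (c) applies. The lemma is proved.

We also need a substitute for the equalizer of [LT] in which all the dictionary elements are orthogonal to one vector.

**Rotator $U(L)$.** Let $L$ be a sufficiently large integer, $\alpha:=2\pi/(3L)$ and $\beta:=\cos^L\alpha\ge1/2$. In $\mathbb R^3$ define
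$$p_l:=(1+\beta/2)^{-1/2}\Big(\cos^l\!\alpha\,\cos l\alpha,\ \cos^l\!\alpha\,\sin l\alpha,\ \sqrt{\beta/2}\Big),\qquad0\le l\le L.$$
Let $\xi_l$ be the unit vector in the direction of $p_{l-1}-p_l$. Direct computation gives
$$\|p_0\|=1,\qquad p_L\perp p_0,\qquad p_l=p_{l-1}-\langle p_{l-1},\xi_l\rangle\xi_l,\qquad\langle p_{l-1},\xi_l\rangle\asymp1/L.$$
Hence $\kappa:=\|p_L\|\ge1-C/L$. A suitable multiple $\zeta$ of the third coordinate vector satisfies
$$\zeta\perp\xi_l,\qquad\langle p_l,\zeta\rangle=1\ \text{ for all }l,\qquad\|\zeta\|\le C.\tag{3.1}$$

We now fix $m$ and put $J:=J(m)+1$. The construction has three stages.

*The time intervals.* Let $r$ and $n_0$ be large integers, to be chosen below, and let $\nu^2:=2^{1-r}J^{-2}$. Define $n_j$ as the least $n\ge2n_{j-1}$ for which either $n>m$ or $T(n)-T(n_{j-1})\ge\nu^2n_{j-1}$. Let $q\ge1$ be the first index with $n_q>m$.

We have $q\le rJ$. Otherwise $n_0,n_r,\dots,n_{rJ}$ would lie in $[1,m]$ and satisfy (1.2), because
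$$T(n_{ri})-T(n_{r(i-1)})\ge\nu^2n_{ri-1}\ge n_{r(i-1)}/J^2.$$
This would contradict the definition of $J(m)$.

Put $\eta_j:=(T(n_j)/n_{j-1})^{1/2}$. The minimality of $n_j$ gives $T(n_j)\le T(2n_{j-1})+\nu^2n_{j-1}+1$. The numbers $n_{j-1}$ lie in different dyadic intervals, so
$$\sum_{j=1}^q\eta_j\le\sum_{s:\,2^{s+1}>n_0}\big(2^{-s}T(2^{s+2})\big)^{1/2}+r2^{(1-r)/2}+Cn_0^{-1/2}.$$
The series $\sum_s(2^{-s}T(2^s))^{1/2}$ converges, since it is dominated by the convolution of the convergent series in (1.1) with a geometric one. Thus $\sum\eta_j$ is as small as we wish when $r$ and $n_0=n_0(\tau)$ are large. This choice does not depend on $m$.

Denote $I_j:=(n_{j-1},n_j]$ and
$$D_j:=1+\lfloor(T(n_j)n_{j-1})^{1/2}\rfloor,\qquad\epsilon_j:=A\Big(\frac{T(n_j)}{D_j}+\frac{D_{j+1}}{|I_j|}\Big)\quad(j<q),$$
where $A$ is a large absolute constant, fixed before $r$ and $n_0$. The sequence $D_j$ is nondecreasing. We have $T(n_j)/D_j\le\eta_j$ and $D_{j+1}/|I_j|\le2(\eta_{j+1}+1/n_j)$. Therefore $\sum\epsilon_j$ is also as small as we wish, and $D_1\le1+n_0$. Put $L_j:=\lfloor1/\epsilon_j\rfloor$.

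*The moves.* Let $y_1,y_1',y_2,y_2',\dots$ be an orthonormal basis of $\ell_2$. Place $U(L_j)$ isometrically in $Y_j:=\operatorname{span}\{y_j,y_j',y_{j+1}\}$ so that $p_0=y_j$ and $p_{L_j}=\kappa_jy_{j+1}$. Take $H_0:=L_2([0,1];\ell_2)$ and let $v_0$ be the constant function $y_1$.

During $I_j$, $j<q$, we turn the constant function $y_j$ into the constant function $y_{j+1}$. To do this, divide $[0,1]$ into $D_{j+1}$ equal intervals $Q$. On each $Q$ in turn, project the current function successively along the elements
$$|Q|^{-1/2}\chi_Q\,\xi_l,\qquad l=1,\dots,L_j.\tag{3.2}$$
The normalized results are the vectors $v_k$. There are $L_jD_{j+1}$ moves, and each has
$$\delta_k\asymp L_j^{-1}D_{j+1}^{-1/2}.\tag{3.3}$$
No moves are made for $k\le n_0$ or during $I_q$.

Let $\mathcal D_0$ consist of all the elements (3.2) together with the $D_1$ elements $|Q|^{-1/2}\chi_Qy_1$, where $Q$ runs over the partition of $[0,1]$ into $D_1$ equal intervals. Then $v_0\in D_1^{1/2}A_1(\mathcal D_0)$.

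Put $\lambda_k:=2D_j^{-1/2}$ for $k\in I_j$, and treat the indices $k\le n_0$ like those of $I_1$. For $k\in I_j$ the function $v_{k-1}$ takes values in $Y_j$, of norm at most $2$. Every element of $\mathcal D_0$ that is not orthogonal to it is supported on an interval of length at most $1/D_j$. This gives (a). Condition (c) holds because $\lambda_k$ is nonincreasing. Condition (d) holds because
$$\sum t_k^2\lambda_k^2\le4\sum\eta_j,\qquad\sum\delta_k^2\le C\sum\epsilon_j.$$

To obtain (b) we must choose the times of the moves. By (3.3), a time $k\in I_j$ can be unsuitable only if $t_k^2>cD_j/(L_j^2D_{j+1})$. The number of such times is at most
$$CL_j^2D_{j+1}\frac{T(n_j)}{D_j}\le\frac CAL_jD_{j+1}\le L_jD_{j+1}.$$
Also $|I_j|\ge AL_jD_{j+1}\ge2L_jD_{j+1}$. So $I_j$ contains enough suitable times, and Lemma 3.1 applies to $v_0,\dots,v_{n_q}$. The resulting dictionary is finite, so the realization can be continued beyond $n_q$.

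*The distance.* Let $\pi_j:=\kappa_1\cdots\kappa_{j-1}\ge1/2$, and let $\zeta_j\in Y_j$ be the vector (3.1) of the $j$-th rotator. Then
$$\langle\zeta_j/\pi_j,y_j\rangle=1/\pi_j,\qquad\langle\zeta_j/\pi_j,y_{j+1}\rangle=1/\pi_{j+1}.$$
Hence there is a vector $\zeta\in\ell_2$ whose projection onto $Y_j$ is $\zeta_j/\pi_j$ for each $j<q$, with $\langle\zeta,y_1\rangle=1$ and $\|\zeta\|^2\le Cq$. (For $q=1$ take $\zeta=y_1$.)

Regarded as a constant function in $H_0$, this vector is orthogonal to all the elements (3.2). By Lemma 3.1, $z:=\chi_{[0,1/2]}\zeta$ is orthogonal to $\varphi_1,\dots,\varphi_m$, while $\langle f,z\rangle=1/2$. Therefore
$$\operatorname{dist}(f,\operatorname{span}\{\varphi_1,\dots,\varphi_m\})\ge\frac1{2\|z\|}\ge c\,(rJ)^{-1/2}.$$
Dividing $f$ by $(1+n_0)^{1/2}$ puts it in $A_1(\mathcal D)$. Theorem 2 is proved.

## 4. Proof of Theorem 3

We start with necessity. The flat vectors of [LT] turn out to suffice here, provided that their support is allowed to shrink as well as to grow.

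**Lemma 4.1.** *For every profile $S$ there are $c>0$, a dictionary, an element $f$ and a realization such that*
$$\langle f_j,f_k\rangle\ge c\min(S_j/S_k,\,S_k/S_j)\qquad\text{for all }j,k.$$

This gives
$$\Big\|\sum_kw_{nk}f_k\Big\|^2\ge\frac c2\,\big(w_n\{k:R\le S_k\le2R\}\big)^2$$
for every $R$, so (1.3) is necessary.

*Proof of Lemma 4.1.* If $S$ is bounded, then $\sum t_k^2<\infty$ and the example at the beginning of Section 2 works. So let $S$ be unbounded. After multiplying it by $10$ we may assume that $S_k\ge10$.

For $x\ge100$ define in $H_0:=\ell_2$
$$\psi_x:=e_1+\dots+e_{\lfloor x\rfloor}+(x-\lfloor x\rfloor)e_{\lfloor x\rfloor+1},\qquad\gamma(x):=\psi_x/\|\psi_x\|.$$
We have $x-1/4\le\|\psi_x\|^2\le x$. For $x\le y$ we also have $\|\psi_x\|^2\le\langle\psi_x,\psi_y\rangle\le x$, and hence
$$\tfrac12(x/y)^{1/2}\le\langle\gamma(x),\gamma(y)\rangle\le(x/y)^{1/2}e^{1/x}.\tag{4.1}$$
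Let $\mathcal D_0$ be the set of unit vectors whose $\ell_1$-norm is at most $10$. Since $\|\gamma(x)\|_{\ell_\infty}\le2x^{-1/2}$, we have $\|\gamma(x)\|_{\mathcal D_0}\le20x^{-1/2}$.

Consider a move from $\gamma(x)$ to $\gamma(y)$ with $\Delta:=|x-y|\in(0,1]$. The vector $d:=\psi_x-\psi_y$ has at most two nonzero coordinates, and $\|d\|_{\ell_1}=\Delta$. The component of $\psi_x$ orthogonal to $\psi_y$ is
$$d':=d-\langle d,\gamma(y)\rangle\gamma(y).$$
From $|\langle d,\gamma(y)\rangle|\le2\Delta y^{-1/2}$ and $\|\gamma(y)\|_{\ell_1}\le2y^{1/2}$ we get $\Delta/2\le\|d'\|\le\Delta$ and $\|d'\|_{\ell_1}\le5\Delta$. Thus this move has
$$g\in\mathcal D_0,\qquad\frac{\Delta}{2\sqrt x}\le\delta\le\frac{2\Delta}{\sqrt x}.\tag{4.2}$$

We will construct numbers $x_k\ge100$ with the following properties:

- $x_k\asymp S_k^2$;
- each nonzero increment satisfies $160t_k\le|x_k-x_{k-1}|\le1$;
- the following sum is smaller than any prescribed positive number:
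$$\sum_k\frac{(x_k-x_{k-1})^2+t_k^2}{x_{k-1}}.\tag{4.3}$$

Choose a large $k_0$ with $S_{k_0}=\max_{k\le k_0}S_k$. Along such indices $T(k_0)/S_{k_0}^2\to0$, by dominated convergence applied to $\sum t_k^2/S_k^2$. Let $k_{i+1}$ be the first $k>k_i$ with $S_k/S_{k_i}\notin(1/2,2)$. For large $k_0$ all later increments of $S$ are at most $1$ in modulus, so $S_k/S_{k_i}\in[1/3,3]$ on $[k_i,k_{i+1}]$. Put
$$X_i:=S_{k_i}^2,\qquad\epsilon_i:=A\Big(\frac{X_i}{k_{i+1}-k_i}+\frac{T(k_{i+1})-T(k_i)}{X_i}\Big),$$
where $A$ is a large absolute constant. By Cauchy's inequality, $\sum\epsilon_i$ is at most $9A$ times the tail of $\mathcal E(S)$ beyond $k_0$. So it is small when $k_0$ is large.

Set $x_k:=X_0$ for $k\le k_0$. During $(k_i,k_{i+1}]$ pass from $X_i$ to $X_{i+1}$ in $\lceil X_i/\epsilon_i\rceil$ equal increments. Since $\frac34X_i\le|X_{i+1}-X_i|\le8X_i$, their size lies between $3\epsilon_i/8$ and $8\epsilon_i\le1$. The number of times in this interval with $160t_k>3\epsilon_i/8$ is at most
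$$C\,\frac{T(k_{i+1})-T(k_i)}{\epsilon_i^2}\le\frac CA\,\frac{X_i}{\epsilon_i}.$$
The interval has length at least $AX_i/\epsilon_i$. So, for large $A$, the increments can be placed at the remaining times. Clearly $x_k\asymp S_k^2$, with constants that may depend on $S$ and $k_0$. The sum (4.3) is at most $T(k_0)/X_0+C\sum\epsilon_i$, as required.

We apply Lemma 3.1 with
$$v_k:=\gamma(x_k),\qquad\lambda_k:=\frac{20\,\omega_k}{\sqrt{x_{k-1}}},\qquad\omega_k:=\exp\Big(4\sum_{l>k}\frac{t_l^2}{x_{l-1}}\Big)\in[1,2].$$
Conditions (a), (b) and (d) follow from (4.2) and the properties of $x_k$. Condition (c) is obvious if $x_{l-1}\ge x_{k-1}$. If $x_{l-1}<x_{k-1}$, then by (4.1) it is enough to have
$$t_l\exp(1/x_{l-1})\le\omega_k/\omega_l.$$
For $t_l\le1/2$ the left side is less than $1$. For $t_l>1/2$ it is at most $\exp(4t_l^2/x_{l-1})\le\omega_k/\omega_l$. So (c) holds.

Lemma 3.1 now gives $\langle f_j,f_k\rangle\ge\frac14\langle\gamma(x_j),\gamma(x_k)\rangle$, and (4.1) completes the proof of Lemma 4.1.

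We turn to sufficiency. Suppose that for some realization with $\|f\|=1$ and some $c>0$,
$$\Big\|\sum_kw_{nk}f_k\Big\|^2\ge2c\qquad\text{for infinitely many }n.\tag{4.4}$$
We will find a profile that violates (1.3).

The norms $\|f_k\|$ are nonincreasing, so (4.4) implies $\|f_k\|^2\ge2c$ for all $k$. Put $\epsilon:=c^2/16$. Choose $B\ge1$ and $u\in B\,A_1(\mathcal D)$ with $\|f-u\|\le\epsilon$, and choose $k_0$ with $\|f_{k_0}\|^2-\lim\|f_k\|^2\le\epsilon$. Write $\Lambda_k:=\|f_k\|_{\mathcal D}$. By (2.2),
$$|\langle f_j,f_k\rangle|\le\epsilon+\Lambda_kb_j,\qquad\text{and in particular}\quad\Lambda_kb_k\ge c.\tag{4.5}$$
For $i,k\ge k_0$ we also have
$$\|f_i-f_k\|^2=\|f_i\|^2-\|f_k\|^2-2\langle f_k,f_i-f_k\rangle\le\epsilon+2\Lambda_k|b_i-b_k|.\tag{4.6}$$

Observe that a sequence $S_k\ge1$ is a profile whenever
$$|S_k-S_{k-1}|\le a_k\ \text{ for all }k,\qquad\inf_{k\ge k_0}\Lambda_kS_k>0.\tag{4.7}$$
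Indeed, then $t_k/S_k\le2t_k/S_{k-1}\le Ca_k$ for $k>k_0$, by (2.1). In particular $\{b_k\}$ is a profile. A bounded profile violates (1.3), so we may assume that $b_k\to\infty$.

Take a row $n$ satisfying (4.4). With respect to the weights $w_{nj}w_{nk}$, the pairs $(j,k)$ with $\langle f_j,f_k\rangle\ge c$ have total weight at least $c$. Those among them with $j\le k$ have weight at least $c/2$. Any fixed finite set of indices $j$ has weight tending to zero as $n\to\infty$. We can therefore choose inductively rows $n_1<n_2<\dots$, indices $k_0<j_1<j_2<\dots$ and finite sets $E_r\subset[j_r,\infty)$ such that
$$w_{n_r}(E_r)>c/4,\qquad\langle f_{j_r},f_i\rangle\ge c\ \ (i\in E_r),\qquad b_{j_{r+1}}\ge2\max_{i\in E_r}b_i.$$
Define
$$S_k^{(r)}:=b_{j_r}+\min_{i\in E_r}|b_k-b_i|,\qquad S_k:=\min\Big(b_k,\ \inf_rS_k^{(r)}\Big).$$
Then $S_k\ge1$. Also $S_k$ is a $1$-Lipschitz function of $b_k$, which gives the first part of (4.7).

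To check the second part, let $k\ge k_0$ and let $i\in E_r$ attain the minimum in $S_k^{(r)}$. By (4.5) and (4.6),
$$c\le\langle f_{j_r},f_k\rangle+\|f_i-f_k\|\le\epsilon+\Lambda_kS_k^{(r)}+\big(\epsilon+2\Lambda_kS_k^{(r)}\big)^{1/2}.$$
Since $\epsilon+\sqrt\epsilon\le c/2$, the products $\Lambda_kS_k^{(r)}$ are bounded below by a positive number that depends only on $c$. Together with (4.5) this shows that $S$ is a profile.

Finally, let $k\in E_r$. Then $S_k^{(r)}=b_{j_r}\le b_k$. For $r'>r$ we have $S_k^{(r')}\ge b_{j_r}$. For $r'<r$ we have $S_k^{(r')}\ge b_k-\max_{i\in E_{r'}}b_i\ge b_{j_r}/2$. Hence $b_{j_r}/2\le S_k\le b_{j_r}$ on $E_r$, and (1.3) fails along the rows $n_r$. Theorem 3 is proved.

## 5. Proof of Theorem 4

If (1.1) holds, then every method sums the WGA, by Theorem A. We assume from now on that (1.1) fails. By Theorem A, and by Theorem 3 for the identity matrix, a profile exists. Cauchy's inequality shows that every profile satisfies $S_k=o(\sqrt k)$.

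**Lemma 5.1.** *Suppose that (1.1) fails. Then $T(n)=o(n)$. If $n_i\le N_i$, $n_i\to\infty$ and $T(2N_i)=o(n_i)$, then some profile is constant on each of infinitely many of the intervals $[n_i,N_i]$.*

*Proof.* Replacing a profile $S$ by $S_0+\sum_{j\le k}|S_j-S_{j-1}|+\log(k+1)$, we may assume that it is nondecreasing and unbounded. Then $T(n)\le\mathcal E(S)S_n^2=o(n)$.

Choose $R_i\ge S_{n_i}$ with $R_i^2=o(n_i)$ and $T(2N_i)=o(R_i^2)$. For a given $i$, replace $S_k$ by

- $\max(S_k,R_ik/n_i)$ for $k\le n_i$;
- $R_i$ for $n_i\le k\le N_i$;
- $\max(S_k,R_i)$ for $k\ge2N_i$;

and interpolate linearly on $[N_i,2N_i]$. This changes $S$ only on a finite interval that lies to the right of $n_i/R_i$, and $n_i/R_i\to\infty$. It increases $\mathcal E(S)$ by at most
$$\frac{R_i^2}{n_i}+\frac{T(2N_i)}{R_i^2}+\frac{S_{2N_i}^2}{N_i}=o(1).$$
We make these changes along a subsequence so sparse that the intervals are disjoint and the increases are summable. The lemma is proved.

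By Lemma 5.1, some profile is constant on infinitely many intervals $[n,2n]$. The Cesàro mean of order $\alpha$ with index $2n$ gives this interval a weight bounded away from zero. So does the Abel mean with radius $1-1/n$. Theorem 3 now gives part (i).

We pass to (ii). Suppose first that $T(M_i)\le M_i^{1-\delta}$ for some $\delta\in(0,1)$ and some $M_i\to\infty$. Apply Lemma 5.1 with $n_i=\lceil M_i^{1-\delta/2}\rceil$ and $N_i=\lfloor M_i/2\rfloor$. In the logarithmic mean with index $N_i$, the weight of $[n_i,N_i]$ tends to $\delta/2$. So (1.3) fails. This part does not use concavity.

Suppose now that $\log T(n)/\log n\to1$ and $T=\Phi+O(1)$ with $\Phi$ concave. Comparing $\Phi(2N)$ with $\Phi(N^{1+\delta})$ for any fixed $\delta>0$, we see that the slope of $\Phi$ on $[1,2N]$ is at least $N^{-o(1)}$. Hence, for each $\delta>0$ and all large $N$, the sum of $t_k^2$ over any $\lceil N^\delta\rceil$ consecutive integers in $[1,2N]$ is at least $1$.

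Assume that a profile $S$ violates (1.3). Then there is $c\in(0,1)$ such that, for arbitrarily large $N$, some set $E=\{1\le k\le N:R\le S_k\le2R\}$ has
$$\sum_{k\in E}\frac1k\ge c\log N.$$
Let $n:=\min E$. Then $R\le S_n\le C\sqrt n$. From $\sum_{k\in E}1/k\le1+\log(1+|E|/n)$ we get $|E|\ge n(N^c/e-1)$.

Divide the positive integers into consecutive blocks of length $L:=\lceil N^{c/4}\rceil$. At least $|E|/L$ blocks meet $E$. On each of them
$$S_k\le2R+(L\,\mathcal E(S))^{1/2}\le C(nL)^{1/2},$$
and the sum of $t_k^2$ is at least $1$. Therefore
$$\mathcal E(S)\ge\frac{|E|}{C^2nL^2}\ge c'N^{c/2},$$
which is impossible for large $N$. Theorem 4 is proved.

**Remark 5.1.** Unlike (1.1), summability by a given method is not determined by the order of growth of $T$. The sequences $t_k=k^{-3/8}$ and $\tau(\{k^4\},1)$ both have $T(n)\asymp n^{1/4}$.

For the first sequence, the weighted means with weights $1/(k\log k)$, $k\ge2$, sum the WGA. Indeed, let $E\subset[2,N]$ be a set on which $R\le S_k\le2R$, with $\sum_{k\in E}1/(k\log k)\ge c\log\log N$, and let $n:=\min E$. The elements of $E$ up to $n^4$ contribute $O(1)$ to this sum. For $k>n^4$ we have $t_k^2\ge n/k$. Since $R^2\le Cn$, we get $\mathcal E(S)\ge c'\log\log N-C$, which is impossible for large $N$.

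For the second sequence,
$$S_n:=1+\sum_{k\ge1}k^{2/3}\big(1-k^{-5/2}|n-k^4|\big)_+$$
is a profile, and it equals $1$ outside a set of density zero. By Theorem 3, no method of weighted means with nonincreasing weights sums this WGA. The means $\sigma_m$ do sum it, by Theorem 1.

## References

[BK] P.A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[J] L.K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), 880–882.

[LT] E.D. Livshitz and V.N. Temlyakov, *On convergence of weak greedy algorithms*, IMI Preprint 2000:13, University of South Carolina; journal version in Tr. Mat. Inst. Steklova **232** (2001), 236–247.

[N] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467.

[T1] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

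[T2] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Adv. Comput. Math. **17** (2002), 269–280.
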